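# From One Short Trajectory to Safety Certificates of Analytic Networks with Unknown Topology: Sample and Noise Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples, and how little noise, a single short trajectory needs in order to certify the safety of a network whose dynamics and topology are both unknown. The network has $Q$ control-affine subsystems of bounded dimension. The unknown part of each depends on at most $q$ state coordinates, and we do not know which ones. No dictionary is given, only a bound on a holomorphic extension of the dynamics. Suppose that the network is uniformly strongly accessible and has sub-barrier certificates with margin $\epsilon$. For a time budget $t_*$, put $d=\lceil\log(1/\epsilon)\rceil$, $\bar d=\min\{d,q\}$ and $\Lambda=\log(1/t_*)+\log\log(8Q)+\bar d\log(eq/\bar d)$. We show that, at any fixed confidence, a bounded random input produces data that certify the safety of every subsystem. It needs $O\big(\binom{q+Cd}{q}+q\log(Q)/\Lambda\big)$ samples and tolerates adversarial noise of level $e^{-Cd\Lambda}$, with $C$ independent of $Q$, $q$, $\epsilon$ and $t_*$. Conversely, for $2\le q<Q$ and small $\epsilon$, there is a network on which no experiment and no sound method can tolerate noise $e^{-cd\Lambda}$ or use fewer than $\frac12\binom{q+\lfloor cd\rfloor}{q}$ samples. For fixed $q$, $\epsilon$ and $t_*$, the tolerable noise is thus $(\log Q)^{-\Theta(1)}$, and at such levels $\Theta(\log Q/\log\log Q)$ samples are necessary and sufficient. The results concern information, and no efficient algorithm is claimed.

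**Index Terms.** Data-driven safety certificates, unknown topology, analytic networks, experiment design, fundamental limits.

## I. Introduction

Power grids, traffic systems and other large-scale networks must be kept away from unsafe states, often without a reliable model. Barrier certificates [2] prove safety without discretizing the state set, and compositional reasoning splits their construction among subsystems. Following the single-trajectory approach of [3], [4], Akbarzadeh, Samari, Nejati and Lavaei [1] recently obtained such certificates from one noisy trajectory per subsystem.

**Principal Obstacles.** The method of [1] requires polynomial dynamics with a known dictionary, known interconnections, and data that satisfy a rank condition. It does not say beforehand which experiment will succeed, or at what noise level. Scenario methods [5] need no dictionary, but they use independent samples from the whole state set. A safe experiment on an unknown, possibly unstable network is far more limited. It must stop before the state can reach the unsafe set, so it sees only a short curve in a space of high dimension. Certifying safety from that curve is an extrapolation problem, and it is hopeless for merely smooth dynamics.

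For analytic systems, several qualitative results are known. Universal inputs distinguish systems that can be distinguished at all [6], [7]. One random input identifies the coefficients of a finite analytic dictionary whenever some input does [8], and a sufficiently rich chaotic trajectory determines an analytic vector field [9]. The finite-sample bounds of [10] use a finite dictionary and a stable system, and their excitation constants have no explicit dependence on dimension. Logarithmic dependence on network size is known for sparse linear systems observed for a growing time [11], and for sparse quadratic systems restarted from random states [12]. Analytic extrapolation from an interval is well understood [13]. Extrapolation from a curve is more delicate: some smooth curves are non-pluripolar [14], whereas quasianalytic graphs are pluripolar [15]. None of these works gives the data requirements of a short experiment on a large nonlinear network.

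**New Findings.** For uniformly accessible analytic networks, we give an experiment and sufficient sample and noise levels (Theorems 1 and 2). The constants depend on neither the network size nor the in-degree, so sparse and fully connected networks are covered by one formula. We then prove worst-case lower bounds for all experiments and all sound certification methods (Theorem 3). The noise bounds match up to a constant factor in the exponent. The main sample terms match up to a constant factor in $d$. The term $q\log(Q)/\Lambda$ matches up to a factor of order $d$, at the stated noise level and for $q\le\sqrt Q$.

The proof adapts three known tools: integration by parts under Hörmander's condition with a roughness argument [16], [17], sign-pattern counting [18], [19], and Demailly's approximation of plurisubharmonic functions [22]. The main step applies the last tool at every scale along the trajectory.

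## II. System Description

### A. Notation

Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $\|\cdot\|_1$ is its dual. The subvector of $x$ indexed by $S$ is $x_S$. The closed complex polydisc of radius $r$ about $y$ is $\mathbb D(y,r)$. For a real set $X$, the set $X^\varrho$ consists of the complex points at distance less than $\varrho$ from $X$. Degrees are total degrees. Dyadic intervals have the form $(j2^{-l},(j+1)2^{-l}]$, and powers of two may have negative exponents.

The letters $C,c$ denote positive constants that may change between occurrences. **They depend only on the parameters $m,M,\varrho,K$ introduced below.**

### B. Individual Subsystems

**Definition 1.** Subsystem $i\in\{1,\dots,Q\}$ evolves as
$$\dot x_i=f_i(x)+g_i(x)\nu_i+D_ix,\tag{1}$$
where $x=[x_1;\dots;x_Q]\in\mathbb R^n$. Its state and input sets are scaled to $X_i=[-1,1]^{n_i}$ and $U_i=[-1,1]^{m_i}$, with $n_i,m_i\le m$. We write $X=\prod_iX_i$. The matrix $D_i$ is known and may be zero. The functions $f_i,g_i$ are unknown.

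**Assumption 1.** Numbers $1\le q\le n$, $M\ge1$ and $0<\varrho\le1$ are known such that, for each $i$:

- $f_i$ and $g_i$ depend only on $x_{S_i}$, for an *unknown* set $S_i$ of $q$ coordinates;
- they extend holomorphically to $X^\varrho$, and $\|f_i(x)+g_i(x)\nu_i\|+\|D_ix\|\le M$ on $X^\varrho\times U_i$.

### C. Interconnected Network

Write the network as $\dot x=V_0(x)+\sum_j\nu^jV_j(x)$, where $j$ runs over the scalar input channels. The input fields $V_j$, $j\ne0$, are the *brackets of order zero*. If $V$ has order $o$, then $[V_j,V]=(\partial V)V_j-(\partial V_j)V$ has order $o+1$, where $j=0$ is now allowed. We call $V$ its *parent*.

The experiment starts at $x(0)$ and may last at most $t_*\le\varrho/(8M)$. We take $t_*$ so small that the cube $X_*=\{x:\|x-x(0)\|\le Mt_*\}$ lies in $X$ and no subsystem is unsafe on it. Every admissible input keeps the state in $X_*$, so the experiment is safe.

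**Assumption 2 (uniform strong accessibility).** There is an integer $K\ge1$ with the following property. Every set $S$ of at most $2q$ coordinates has a list of at most $Kq$ brackets of order at most $K$, closed under taking parents, such that:

- the maximum of $|v^\top V(x)|$ over the list is at least $(2q)^{-K}\|v\|_1$, for all $x\in X_*$ and all $v$ supported in $S$;
- each parent of a listed bracket commutes with all but at most $K$ input fields.

**Remark 1.** By compactness, any fixed network that satisfies the strong accessibility rank condition on $X_*$ satisfies Assumption 2 for some $K$. In the following cases $K$ is independent of $Q$ and $q$.

- The matrices $g_i$ have uniformly bounded right inverses. Brackets of order zero suffice.
- The subsystems have the form $\ddot z_i=f_i(z,\dot z)+\nu_i$. The fields $V_j$ and $[V_0,V_j]$ suffice, and the parents are constant.

The first case covers the fully actuated benchmarks of [1]. The brackets of the second also cover its Chen and Lu networks.

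### D. Control Sub-Barrier Certificates

Let $X_{0_i},X_{u_i}\subset X_i$ be initial and unsafe sets. A closed loop is *safe* if, from $\prod_iX_{0_i}$, no subsystem ever leaves $X_i$ or enters $X_{u_i}$. This is stronger than avoiding $\prod_iX_{u_i}$, which is the requirement in [1].

**Definition 2.** Functions $\mathbb B_i\in C^1(X_i)$ and Lipschitz local controllers $\pi_i:X_i\to\mathbb R^{m_i}$ form *control sub-barrier certificates (CSBC) with margin $\epsilon$* if there are constants $\phi_i,\gamma_i,\alpha_i>0$ and $\rho_{ij},\zeta_i\ge0$ such that:

1. $\mathbb B_i\ge\phi_i\|x_i\|^2$ on $X_i$, $\ \mathbb B_i\le\gamma_i$ on $X_{0_i}$, and $\mathbb B_i>\gamma_i$ on $X_{u_i}\cup\partial X_i$.
2. For $x\in\mathcal S:=\prod_j\{\mathbb B_j\le\gamma_j\}$ and $\|w\|\le\epsilon$, one has $\pi_i(x_i)\in U_i$ and
$$\partial\mathbb B_i\,(f_i+g_i\pi_i+D_ix+w)\le-\alpha_i\mathbb B_i+\sum_{j\ne i}\rho_{ij}\|x_j\|^2+\zeta_i.\tag{2}$$
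3. The small-gain condition $\sum_{j\ne i}\rho_{ij}\gamma_j/\phi_j+\zeta_i<\alpha_i\gamma_i$ holds.

> **Problem Formulation.** Suppose that the unknown network has CSBC with margin $\epsilon$. Determine how many samples of one trajectory of duration at most $t_*$ are needed, and how much noise can be tolerated, to certify a controller for every network that could have produced the data.

## III. Data-Driven Recovery of the Network Dynamics

The data consist of the input signal and measurements of $x(t_k)$ and $\dot x(t_k)$, $k=1,\dots,T$. Here $\dot x(t_k)$ means the right-hand side of (1). For each coordinate of $x$ and of $\dot x$, the squared measurement errors sum to at most $T\kappa^2$. This follows from the scalar form of the energy bound in [1], and we allow it for the states as well. The errors may be adversarial.

A network is *consistent* if it satisfies Assumption 1 with the same known quantities and, under the recorded input, has a trajectory in $X$ that fits the measurements within this bound. Its sets $S_i$ may differ from the true ones.

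Let $\xi_{j,I}$ be independent and uniform on $[-1,1]$, one for each channel $j$ and dyadic interval $I\subset(0,1]$. We apply the input
$$\nu^j(t)=\tfrac14\sum_{I\ni t}|I|^{1/2}\,\xi_{j,I},\tag{3}$$
a weighted form of Voss's noise generator [23]. It satisfies $|\nu^j|<1$. Let $\mathcal F_t$ be generated by the variables whose intervals have left endpoint less than $t$.

In Lemmas 1 and 2, Assumptions 1 and 2 hold, and we fix a subsystem $i$ and a set $S$ with $|S|\le2q$. We put
$$y(t)=[x_S(t);\nu_i(t)]\in[-1,1]^p,\qquad p\le(m+2)q.$$
The vector $y(t)$ is $\mathcal F_t$-measurable.

### A. Excitation at Every Scale

A set $E\subset\mathbb R^p$ is *$\ell$-thin* if, for some coordinate axis, every line parallel to that axis meets $E$ in length at most $\ell$. Working with such sets, rather than with densities, avoids constants that are exponential in $q$.

**Lemma 1.** There are constants $a\ge1$ and $h_0>0$ such that, for every power of two $h\le h_0/q$, every $t\in[h,t_*]$ and every open $\ell$-thin set $E$,
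$$\mathbb P\big(y(t)\in E\mid\mathcal F_{t-h}\big)\le h^{-a}\ell+e^{-1/h}.$$

*Proof.* Put $W=[t-h,t]$, $\lambda_o=h^{4K8^{K-o}}$ for $0\le o\le K$, and $\mu=\lambda_0^3$. We use the list of brackets for $S$, and take $h_0$ small throughout.

*Step 1: The input is rough.* For a dyadic interval $I\subset W$ of length $\lambda$, with halves $I^-$ and $I^+$, set
$$r_{I,j}=\lambda^{-3/2}\Big(\int_{I^-}\nu^j-\int_{I^+}\nu^j\Big).$$
This equals $2^{-7/2}\xi_{j,I^-}$ plus a term that involves only $\xi_{j,I^+}$ and shorter intervals.

Let $J$ be a nonempty set of at most $K$ channels. A *run* consists of $|J|$ consecutive dyadic intervals of length $\lambda$. It is *regular* if the square matrix $(r_{I,j})$, with $I$ in the run and $j\in J$, has an inverse of norm at most $C$.

Condition on all variables except the $\xi_{j,I^-}$. The matrix entries are then independent and have bounded densities. For small $c$, each row is within distance $c$ of the span of the others with probability at most $1/(2K)$. Hence, for large $C$, disjoint runs are regular independently, each with probability at least $1/2$.

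For each parent $V$ of a listed bracket, let $o$ be its order and $J$ the set of channels whose fields do not commute with $V$. Take $\lambda=\lambda_o$ and split $W$ into pieces of length $\lambda^{1/2}$. Let $\mathcal G$ be the event that, for each such $V$ with $J\neq\emptyset$, every piece contains a regular run. A piece contains at least $\lambda^{-1/2}/(2K)$ disjoint runs, and $\lambda\le h^{32}$. Therefore
$$\mathbb P(\mathcal G^c\mid\mathcal F_{t-h})\le Kq\max_{o<K}\lambda_o^{-1/2}\,2^{-\lambda_o^{-1/2}/(2K)}\le e^{-1/h}.$$

*Step 2: The endpoint map is nondegenerate on $\mathcal G$.* Let $v$ be supported in $S$ with $\|v\|_1=1$. Solve the adjoint equation
$$\dot w=-\Big(\partial V_0+\sum_j\nu^j\partial V_j\Big)^{\!\top}w,\qquad w(t)=v,$$
along the trajectory, and put $\psi_V=w^\top V(x)$. Cauchy's estimates in the maximum norm do not depend on dimension. With Gronwall's inequality, they give $\|w\|_1\le C$ and show that $\psi_V$ is bounded and $C$-Lipschitz for each bracket of order at most $K$. For a parent $V$,
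$$\dot\psi_V=\psi_{[V_0,V]}+\sum_{j\in J}\nu^j\psi_{[V_j,V]}.\tag{4}$$

Suppose that $V$ has order $o$ and $|\psi_V|\le\lambda^2$ on $W$, where $\lambda=\lambda_o$. Take a time $\sigma$ in a regular run. For each $I$ in the run, integrate (4) over $I^-$ and $I^+$, subtract, and freeze the Lipschitz coefficients at $\sigma$. This gives
$$\lambda^{3/2}\Big|\sum_{j\in J}r_{I,j}\,\psi_{[V_j,V]}(\sigma)\Big|\le C\lambda^2.$$
Regularity yields $|\psi_{[V_j,V]}(\sigma)|\le C\lambda^{1/2}$ for $j\in J$. On $\mathcal G$, the Lipschitz bound extends this estimate to all of $W$. Averaging (4) over intervals of length $\lambda$ then gives the same estimate for $\psi_{[V_0,V]}$. Note that $C\lambda_o^{1/2}\le\lambda_o^{1/4}=\lambda_{o+1}^2$.

If every listed input field had $|\psi_{V_j}|\le\lambda_0^2$ on $W$, induction would give $|v^\top V(x(t))|\le h^{8K}<(2q)^{-K}$ for the whole list. This contradicts Assumption 2. So for some listed channel $j$, the Lipschitz bound provides a dyadic interval $I\subset W$ of length $\mu$, with $t\notin I$, on which $|\psi_{V_j}|\ge\lambda_0^2/2$. Consequently,
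$$\Big|\frac{\partial\,v^\top x(t)}{\partial\xi_{j,I}}\Big|=\tfrac14\mu^{1/2}\Big|\int_I\psi_{V_j}\Big|\ge\mu^3.\tag{5}$$

Let $\xi$ collect the variables $\xi_{j,I}$ for which $|I|=\mu$, the left endpoint of $I$ lies in $[t-h,t)$, and $j$ is a listed channel or a channel of subsystem $i$. There are at most $\mu^{-2}$ of them. With all other variables fixed, write $y(t)=\Phi(\xi)$ and $A=\partial\Phi$.

Consider a covector $[v;v']$ of maximum norm one, split in the same way as $y$.

- If $\|v\|=1$, then (5) gives a coordinate of $[v;v']^\top A$ of modulus at least $\mu^3$, because that variable does not affect $\nu_i(t)$.
- Otherwise $|v'_j|=1$ for some channel $j$ of subsystem $i$. The variable $\xi_{j,I}$ with $t\in I$ gives a coordinate of modulus at least $\mu^{1/2}/4-Cq\mu^{3/2}\ge\mu^3$.

Thus $\sigma_{\min}(A)\ge\mu^3/\sqrt p\ge\mu^4$ on $\mathcal G$, where $\sigma_{\min}$ is the $p$-th singular value.

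*Step 3: Integration by parts.* Let $\mathbf e$ be the unit vector along the thin direction of $E$. Define
$$\chi=\min\{1,(2\mu^{-4}\sigma_{\min}(A)-1)_+\},\qquad Y=\chi A^\top(AA^\top)^{-1}\mathbf e,$$
with $Y=0$ where $\chi=0$. The variational equations bound all first and second partial derivatives of $\Phi$ by $C$. Hence the norm and the Lipschitz constant of $Y$ are at most $\mu^{-30}$.

Take a smooth, compactly supported $\Psi_0$ with $0\le\Psi_0\le\mathbf 1_E$, and put $\Psi(y)=\int_{-\infty}^0\Psi_0(y+\sigma\mathbf e)\,d\sigma$. Then $0\le\Psi\le\ell$ and $Y\cdot\nabla(\Psi\circ\Phi)=\chi\,\Psi_0\circ\Phi$. The divergence theorem on the cube of $\xi$, including its boundary terms, gives
$$\mathbb E_\xi[\chi\,\Psi_0\circ\Phi]\le2\mu^{-32}\ell.$$
Let $\Psi_0$ increase to $\mathbf 1_E$. Since $\chi=1$ on $\mathcal G$ and $\xi$ is independent of $\mathcal F_{t-h}$, the lemma follows with $a=400K8^K$. ∎

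### B. Polynomials Along the Trajectory

A polynomial $P$ is *$s$-steep at $y$* if
$$\sup_{\mathbb D(y,e^{-s})}|P|>3|P(y)|.$$
Where $P$ is not steep, its value at one point bounds it on a whole polydisc. The next lemma shows that no polynomial is steep at many samples, even if it is chosen after the experiment.

**Lemma 2.** There is a constant $C_0\ge1$ with the following property. Let $\mathcal V$ be a complex linear space, of dimension at most $N$, of polynomials in $y$ of degree at most $\Delta$, where $N,\Delta\ge1$. Fix sampling times in $[\tau,t_*]$ that are at least $\tau$ apart. If
$$s\ge C_0\log\Big(\frac q\tau\binom{p+\Delta}{p}\Big),\qquad u\ge C_0qN,\tag{6}$$
then, with probability at least $1-e^{-us/4}$, every $P\in\mathcal V$ is $s$-steep at fewer than $u$ of these samples.

*Proof.* Put $r=e^{-s}$, and take a grid in $\mathbb D(0,2)$ with spacing $r/(200\Delta)$ in each real coordinate. Let $E_P$ be the set of $y\in[-1,1]^p$ for which $\mathbb D(y,r)$ contains grid points $z,z'$ with $|P(z)|>2|P(z')|$.

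*Every steep point lies in $E_P$.* Let $H=\sup_{\mathbb D(y,r)}|P|$. On the polydisc of radius $(1+1/\Delta)r$ we have $|P|\le eH$. So $P$ is $(e\Delta H/r)$-Lipschitz on $\mathbb D(y,r)$. Every point of $\mathbb D(y,r)$ is within $r/(60\Delta)$ of a grid point in $\mathbb D(y,r)$. If $P$ is steep at $y$, we therefore find grid points with $|P(z)|\ge0.95H$ and $|P(z')|\le0.39H$.

*There are few sets $E_P$.* The set $E_P$ is determined by the signs of $|P(z)|^2-4|P(z')|^2$. These are at most $(1000\Delta/r)^{4p}$ quadratic polynomials in $2N$ real variables. Any $G$ real quadratic polynomials in $2N$ variables have at most $(50G)^{2N}$ sign patterns [18], [19]. Since $\log\Delta\le s$, there are at most $e^{CqNs}$ sets $E_P$.

*Each $E_P$ is covered by thin sets.* Suppose that $|\partial_jR(y)|\le|R(y)|/(4pr)$ for every $j$ and every partial derivative $R$ of $P$, of any order including zero. Taylor's formula gives
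$$|P(z)-P(y)|\le(e^{1/4}-1)|P(y)|\qquad\text{on }\mathbb D(y,r),$$
so $y\notin E_P$. Thus $E_P$ is covered by the at most $p\binom{p+\Delta}p$ open sets $\{|\partial_jR|>|R|/(4pr)\}$.

Restrict $R$ to a line parallel to axis $j$. If it vanishes identically, the set misses the line. Otherwise the formula for the logarithmic derivative shows that each point of the set is within $4p\Delta r$ of one of at most $\Delta$ roots. So each of these sets is $8p\Delta^2r$-thin.

*Counting.* Let $h$ be the largest power of two not exceeding $e^{-s/(4a)}$. For large $C_0$, condition (6) gives $h\le\min\{\tau,h_0/q\}$. By Lemma 1 and (6),
$$\mathbb P(y(t)\in E_P\mid\mathcal F_{t-h})\le p\binom{p+\Delta}p\big(8p\Delta^2h^{-a}e^{-s}+e^{-1/h}\big)\le\tau e^{-s/2}.$$
There are at most $1/\tau$ samples. By successive conditioning and a union bound over subsets, at least $u$ of them lie in a given $E_P$ with probability at most $e^{-us/2}$. A union bound over the sets $E_P$ gives $e^{CqNs-us/2}\le e^{-us/4}$. ∎

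### C. From Polynomials to Analytic Functions

Lemma 2 alone controls polydiscs whose radius shrinks as $T$ grows. For $d>q$, this would put an extra $\log T$ into $\Lambda$. The next lemma lets us enlarge the polydiscs at a summable cost.

We use the Ohsawa–Takegoshi theorem [20], [21] in the following form. *If $\varphi$ is plurisubharmonic on an open polydisc $\Omega\subset\mathbb C^p$ of radius at most one and $\varphi(z)>-\infty$, then some holomorphic $G$ on $\Omega$ satisfies $G(z)=1$ and $\int_\Omega|G|^2e^{-\varphi}\le C^pe^{-\varphi(z)}$, with $C$ absolute.* This is the theorem on extension from a hyperplane, applied $p$ times.

Write $\varphi_s(y)=\sup_{\mathbb D(y,e^{-s})}\varphi$.

**Lemma 3.** Let $0<\theta\le1/2$, $s\ge C/\theta$, $0<\eta\le1$ and $0\le\beta\le1$. Let $\varphi\le0$ be plurisubharmonic on the open polydisc $\Omega$ of radius $\varrho$ about $y_0$. Suppose that finitely many points $y_k\in\mathbb D(y_0,e^{-2\theta s})$ satisfy
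$$\varphi_{2s}(y_k)\le-\beta,\qquad\varphi_s(y_k)>-\beta+\eta.\tag{7}$$
Then some polynomial of degree at most $\lceil6p/(\theta\eta)\rceil$ is $s$-steep at half or more of them.

*Proof.* Put $b=3ps/\eta$ and $H=e^{2ps-b\beta}\ge e^{-b}$. Choose $z_k\in\mathbb D(y_k,e^{-s})$ with $\varphi(z_k)>-\beta+\eta$. Apply the extension theorem at each $z_k$ with weight $2b\varphi$. Let $(G_j)$ be an orthonormal basis, in $L^2(\Omega,e^{-2b\varphi})$, of the span of the resulting functions. Then $\mathsf K(z)=\sum_j|G_j(z)|^2$ is the largest value of $|G(z)|^2$ over the unit vectors $G$ of this span.

The mean value inequality, applied with radii $e^{-2s}$ and $\varrho/4$, gives
$$\mathsf K(y_k)\le H^2,\qquad\mathsf K\le C^p\ \text{ on }\mathbb D(y_0,3\varrho/4).$$
The extension theorem gives
$$\mathsf K(z_k)\ge C^{-p}e^{2b(\eta-\beta)}=C^{-p}e^{2ps}H^2\ge10^4H^2.$$

Let $G$ be the combination of the $G_j$ with independent standard complex Gaussian coefficients. Then $G(z)$ is complex Gaussian with variance $\mathsf K(z)$. Each of the following inequalities fails with probability at most $1/10$:
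$$|G(y_k)|^2\le10H^2,\qquad|G(z_k)|^2\ge10^3H^2,\qquad\int_{\mathbb D(y_0,3\varrho/4)}|G|^2\le10\int_{\mathbb D(y_0,3\varrho/4)}\mathsf K.$$
By averaging, some realization satisfies the third inequality, and the first two for at least half of the indices. The third gives $|G|\le C^p\le e^b$ on $\mathbb D(y_0,\varrho/2)$.

Let $P$ be the Taylor polynomial of $G$ at $y_0$, of degree $\Delta=\lceil6p/(\theta\eta)\rceil$. All the points $y_k,z_k$ are within $2e^{-2\theta s}\le\varrho e^{-\theta s}/4$ of $y_0$. Cauchy's bound on the homogeneous components gives $|G-P|\le e^{b-\theta s\Delta}\le e^{-b}\le H$ at these points. For the selected indices, $|P(y_k)|\le5H$ and $|P(z_k)|>15H$. ∎

### D. Main Result

For $\epsilon,\delta\in(0,1)$, define
$$d=\lceil\log(1/\epsilon)\rceil,\quad\bar d=\min\{d,q\},\quad L=\log\frac{4Q}\delta,\quad\Lambda=\log\frac1{t_*}+\log L+\bar d\log\frac{eq}{\bar d}.\tag{8}$$
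Note that $\Lambda\ge1+\log(qL/t_*)$, and that $\Lambda\ge q$ when $d\ge q$.

**Theorem 1.** Let Assumptions 1 and 2 hold. There are integers $c_1,c_2,c_3\ge1$, depending only on $m,M,\varrho,K$, with the following property. Let $T$ be the least power of two such that
$$T\ge\max\Big\{\binom{q+c_1d}{q},\ \frac{qL}{\Lambda}\Big\},\qquad\text{and let}\qquad\kappa\le e^{-c_3d\Lambda}.\tag{9}$$
Let $t_\circ$ be the largest power of two not exceeding $e^{-c_2\Lambda}$. Apply the input (3) and sample at the times $t_k=t_\circ(1+k/T)\le t_*$.

Then, with probability at least $1-\delta$ over the input, the following holds for every admissible noise. Every consistent network $(f_i',g_i')$ satisfies
$$\|f_i'(x)+g_i'(x)\nu_i-f_i(x)-g_i(x)\nu_i\|\le\epsilon/3\quad\text{for all }i,\ x\in X,\ \nu_i\in U_i.\tag{10}$$

*Proof.* Put $\omega=\log(1/t_\circ)\ge\Lambda$, $C_1=(m+5)C_0$ and $\theta=1/(24C_1)$. Set
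$$s_l=2^lC_2\omega,\qquad\eta_l=2^{-l}/32,\qquad\Delta=\lceil C_3d\rceil.$$
The constants are chosen large in the order $C_2,C_3,c_1,c_2,c_3$. Let $l_*$ be the least $l\ge0$ with $s_l\ge C_1\log T$.

If $d\le q$, then $\log\binom{q+c_1d}q\le c_1d\log(2eq/d)\le2c_1\Lambda$. Taking $c_2\ge3c_1$ gives $\log T\le\omega$, and hence $l_*=0$. Therefore
$$l_*>0\quad\text{implies}\quad q\le\Lambda\le\omega.\tag{11}$$

Fix a subsystem $i$ and a set $S'$ of $q$ coordinates. Take $S=S_i\cup S'$ and write $y_k=y(t_k)$.

*Step 1: The finest scale.* Let $\mathcal V$ consist of the polynomials that are affine in $\nu_i$ and whose coefficients have the form $P(x_{S_i})+P'(x_{S'})$, with $P,P'$ of degree at most $\Delta$. Its dimension is at most $N=2(m+1)\binom{q+\Delta}q$.

Doubling $\Delta$ multiplies $\binom{q+\Delta}q$ by $\prod_{j=1}^q\frac{j+2\Delta}{j+\Delta}\ge\frac{q+2}2$. So a large $c_1$ ensures $T/8\ge C_0qN$. Splitting the variables into $m+2$ sets of at most $q$ also shows that $\binom{p+\Delta+1}p\le T^{m+2}$. Thus (6) holds with degree $\Delta+1$, $\tau=t_\circ/T$, $s=s_{l_*}$ and $u=T/8$. Except with probability $e^{-Ts_{l_*}/32}\le e^{-C_2qL/32}$, we have:

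**(A)** Every $P\in\mathcal V$ is $s_{l_*}$-steep at fewer than $T/8$ samples.

*Step 2: The coarser scales.* Fix $l<l_*$, and let $R$ be the power of two in $[e^{5\theta s_l},2e^{5\theta s_l})$. Since $s_l<C_1\log T$, we have $R^2\le e^{11\theta s_l}\le T$.

Split $(t_\circ,2t_\circ]$ into $R$ equal dyadic intervals. Within each, sort the samples by their index modulo $T/R^2$. This partitions all samples into *groups* of size $R$ with time spacing $\tau=t_\circ/R^2$. Within a group, $x$ varies by at most $M/R$ and $\nu_i$ by at most $2R^{-1/2}$. So each group has diameter at most $e^{-2\theta s_l}$.

Put $\Delta_l=\lceil6p/(\theta\eta_l)\rceil$ and $N_l=\binom{p+\Delta_l}p$. By (11), for large $C_2$,
$$\log N_l\le(m+2)q\log(C2^l/\theta)\le\theta s_l,\qquad C_0q\le e^{\theta s_l},\qquad\eta_l\ge e^{-\theta s_l}.$$
It follows that $C_0\log(qN_l/\tau)\le C_0(2\omega+12\theta s_l)\le s_l$ and $\eta_lR\ge e^{4\theta s_l}\ge C_0qN_l$.

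Call a group *bad* if some polynomial of degree at most $\Delta_l$ is $s_l$-steep at $\eta_lR$ or more of its samples. By Lemma 2, a group is bad with probability at most $\exp(-e^{4\theta s_l})$. By Markov's inequality, except with probability $\exp(-e^{3\theta s_l})$, at most a fraction $\eta_l$ of the groups are bad. By Lemma 3, a group that is not bad has fewer than $2\eta_lR$ samples satisfying (7). We obtain:

**(B)** For every plurisubharmonic $\varphi\le0$ on $([-1,1]^p)^\varrho$ and every $\beta\in[0,1]$, at most $3\eta_lT$ samples satisfy (7) with $s=s_l$ and $\eta=\eta_l$.

There are at most $Q(mQ)^q\le\delta e^{CqL}$ pairs $(i,S')$. Since $e^\omega\ge qL$, we also have $e^{3\theta s_l}\ge2^{l+1}\theta C_2qL$. For large $C_2$, properties (A) and (B) therefore hold for all pairs and all $l<l_*$ with probability at least $1-\delta$. The rest of the proof is deterministic.

*Step 3: From samples to small polydiscs.* Take a consistent network with trajectory $x'$, and let $S'$ be its coordinate set for subsystem $i$. Let $F(y)$ be one component of the difference in (10), divided by $6mM$. Then $F$ is holomorphic and bounded by one on $([-1,1]^p)^\varrho$. We may assume $F\not\equiv0$.

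Each coordinate of $x-x'$ and of $\dot x-\dot x'$ has root mean square at most $2\kappa$ over the samples. The map $f_i'+g_i'\nu_i$ is $C$-Lipschitz in $x_{S'}$, and the rows of $D_i$ have $\ell^1$ norm at most $M$. Subtracting the two state equations shows that $F(y_k)$ has root mean square at most $C\sqrt q\,\kappa$. For large $c_3$, at least $T/2$ samples thus satisfy $|F(y_k)|\le e^{-\Delta\omega/2}$.

Let $P\in\mathcal V$ be the Taylor polynomial of $F$ in the state variables at $x(0)$, of degree $\Delta$. On $\mathbb D(y_k,e^{-s_{l_*}})$, the state variables are within $3Mt_\circ\le\varrho e^{-\omega/2}/2$ of $x(0)$. Hence $|F-P|\le e^{-\Delta\omega/2}$ there. By (A), more than $3T/8$ samples satisfy
$$\sup_{\mathbb D(y_k,e^{-s_{l_*}})}|F|\le7e^{-\Delta\omega/2}\le e^{-\Delta\omega/4}.\tag{12}$$

*Step 4: From small polydiscs to the state set.* Put $\varphi=\frac4{\Delta\omega}\log|F|$, $\beta_{l_*}=1$ and $\beta_l=\beta_{l+1}-\eta_l$. Then (12) says that $\varphi_{s_{l_*}}(y_k)\le-\beta_{l_*}$. By (B), the implication
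$$\varphi_{s_{l+1}}(y_k)\le-\beta_{l+1}\quad\Longrightarrow\quad\varphi_{s_l}(y_k)\le-\beta_l$$
fails for at most $3\eta_lT$ samples. Since $\sum_l3\eta_l\le3/16$ and $\beta_0\ge1/2$, some sample $y_k$ satisfies
$$\sup_{\mathbb D(y_k,e^{-C_2\omega})}|F|\le e^{-\Delta\omega/8}.$$

The function $\log\sup_{\mathbb D(y,r)}|F|$ is convex in $\log r$ and nonpositive for $r<\varrho$. Hence
$$\sup_{\mathbb D(y_k,\varrho/2)}|F|\le\exp\Big(-\frac{\Delta\log2}{8C_2}\Big).$$
For $y,y'\in[-1,1]^p$ with $\|y-y'\|\le\varrho/4$, the same convexity gives
$$\sup_{\mathbb D(y',\varrho/2)}|F|\le\Big(\sup_{\mathbb D(y',\varrho/4)}|F|\Big)^{1/2}\le\Big(\sup_{\mathbb D(y,\varrho/2)}|F|\Big)^{1/2}.$$
At most $\lceil8/\varrho\rceil$ such steps reach any point of $[-1,1]^p$. Thus $|F|\le e^{-c\Delta}$ on this cube, with $c$ independent of $C_3$. Choosing $C_3$ so that $6mMe^{-c\Delta}\le\epsilon/3$ proves (10). ∎

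**Remark 2.** The proof uses only dyadic intervals of length at least $e^{-s_{l_*}}$, and $s_{l_*}\le Cd\Lambda$. The series (3) may therefore be truncated after $O(d\Lambda)$ levels, which makes the input piecewise constant.

## IV. Compositional Construction of the Safety Certificate

We measure the distance between two networks by the supremum of the left-hand side of (10).

**Algorithm 1.** Certification from one short trajectory

1. Collect data as in Theorem 1.
2. Select any consistent network as the nominal model.
3. Let $\hat\epsilon$ be the supremum of its distances to all consistent networks.
4. Search for CSBC of the nominal model with margin $\hat\epsilon$, and return their controllers.

**Theorem 2.**

(a) Under Assumption 1 and the noise bound, any controllers returned by Algorithm 1 make every consistent network safe, including the true one. This holds for any input.

(b) Suppose that the hypotheses of Theorem 1 hold and that the true network has CSBC with margin $\epsilon$. Then the problem in Step 4 is feasible with probability at least $1-\delta$.

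*Proof.* (a) A consistent network is the nominal one with a perturbation $\|w\|\le\hat\epsilon$. Suppose that its closed-loop state lies in the compact set $\mathcal S$, which is contained in the interior of $X$. If $\mathbb B_i(x_i)=\gamma_i$, then (2) and the small-gain condition give
$$\tfrac d{dt}\mathbb B_i\le-\alpha_i\gamma_i+\sum_{j\ne i}\rho_{ij}\gamma_j/\phi_j+\zeta_i<0.$$
Every other index has $\mathbb B_i(x_i)<\gamma_i$. So the trajectory stays in $\mathcal S$ for a further positive time, and it has no finite exit time. The set $\mathcal S$ contains all initial states, and no subsystem is unsafe on it.

(b) On the event of Theorem 1, the nominal model is within $\epsilon/3$ of the true network, and $\hat\epsilon\le2\epsilon/3$. The CSBC of the true network are therefore CSBC of the nominal model with margin $2\epsilon/3\ge\hat\epsilon$. ∎

**Remark 3.** As in [1], a returned certificate is correct with certainty. Probability enters only in whether one exists. The cost of Steps 2–4 is not analyzed here, and enumerating the possible sets $S_i$ already involves $\binom nq$ cases.

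## V. Case Study: A Benchmark That Limits Every Method

Consider $Q$ uncoupled scalar subsystems
$$\dot x_i=1-2\epsilon+\nu_i,\qquad X_{0_i}=[-\tfrac12,\tfrac12],\qquad X_{u_i}=\{\tfrac12+\epsilon\le|x_i|\le1\},\tag{13}$$
with $x(0)=0$, $D_i=0$ and $t_*\le1/24$. Assumptions 1 and 2 hold with $m=\varrho=1$, $M=3$ and $K=2$. The choices $\mathbb B_i=x_i^2$ and $\pi_i=2\epsilon-1-4\epsilon x_i$ give CSBC with margin $\epsilon$, with $\phi_i=1$, $\gamma_i=1/4$, $\alpha_i=8\epsilon$, $\rho_{ij}=0$ and $\zeta_i=\epsilon$.

Call a data set *inconclusive* if some consistent network cannot be made safe by any controller, even a centralized one that knows its model. No sound method can certify safety from such data.

**Theorem 3.** Let $2\le q<Q$ and $\epsilon\le e^{-32}$, and define $d$ and $\Lambda$ by (8) with $\delta=1/2$. Run any experiment on (13) with $T$ sampling times in $[0,t_*]$. The input and the times may be random or adaptive. Suppose that the measurements are exact, while the known noise bound is $\kappa>0$. Then the data are inconclusive unless all three of the following hold, where $c>0$ is absolute:
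$$2T\ge\binom{q+\lfloor d/16\rfloor}{q},\qquad\kappa<e^{-cd\Lambda},\qquad2T\log\Big(1+\frac q\kappa\Big)\ge\log\binom{Q-1}{\lfloor q/2\rfloor}.\tag{14}$$

*Proof.* Put $\Delta=\lfloor d/16\rfloor\ge2$. Let $z$ denote $q$ of the coordinates $x_2,\dots,x_Q$. Let $F(z)$ be a real polynomial of degree at most $\Delta$, *normalized* so that $\sup_{X^1}|F|=1$. Adding $F$ or $-F$ to the first equation of (13) gives a network that still satisfies both assumptions.

*Step 1: One of these two networks cannot be made safe.* Write a point of $X^1$ as $z'+\mathrm iz''$, with $z',z''$ real and $\|z'\|,\|z''\|\le2$. Consider the polynomial $F((w_1z'+w_2z'')/8)$ in $(w_1,w_2)$. A univariate polynomial of degree at most $\Delta$ that is bounded by one on $[-1,1]$ is bounded by $(2|w|+1)^\Delta$ at $w\in\mathbb C$. Applying this in both variables at $(8,8\mathrm i)$ gives
$$\mu:=\max_{\|z\|\le1/2,\ z\text{ real}}|F(z)|\ge17^{-2\Delta}\ge e^{-6\Delta}.$$
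In particular, $\epsilon\le\mu^2/16$.

Choose the sign so that $F=\mu$ at a maximizer, and start there with $x_1=1/2$. The function $F$ is 1-Lipschitz on $X$, and $\|\dot z\|\le2$. So $F\ge\mu/2$ for a time $\mu/4$, whatever the controller does. During this time $\dot x_1\ge\mu/2-2\epsilon\ge\mu/4$. Hence $x_1$ reaches $1/2+\epsilon$.

Under the recorded input, adding $\pm F$ changes only the first coordinate of the data. The changes are, up to sign, the $2T$ numbers
$$F(z(t_k)),\qquad\int_0^{t_k}F(z(t))\,dt.\tag{15}$$
If all of them have modulus at most $\kappa$, the data are inconclusive. It remains to find such an $F$ whenever a condition in (14) fails.

*Step 2: Too few samples.* The numbers (15) are linear in $F$. If $2T<\binom{q+\Delta}q$, they all vanish for some normalized $F$.

*Step 3: Too much noise.* Put $j=\min\{q,\lfloor\Delta/2\rfloor\}$ and $H=\lfloor(1+q/(2j))^j\rfloor$. Split $[0,t_*]$ into $H$ equal intervals. Since
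$$\binom{q+2j}q\Big/\binom{q+j-1}q=\prod_{l=j}^{2j}\frac{q+l}l>H,$$
some normalized polynomial $P$ of degree at most $2j$ vanishes to order $j$ at the values of $z$ at all $H$ midpoints. Every $z(t)$ is within $t_*/H$ of one of these points. Schwarz's lemma gives $|P(z(t))|\le(t_*/H)^j$. Thus $F=P^{\lfloor\Delta/(2j)\rfloor}$ is normalized and satisfies $|F|\le(t_*/H)^{\Delta/4}$ along the trajectory. Since $\bar d/64\le j\le\bar d$, the data are inconclusive unless
$$\log\frac1\kappa>cd\Big(\log\frac1{t_*}+\bar d\log\frac{eq}{\bar d}\Big).\tag{16}$$

Next put $r=1/(3\log Q)$. For each $i\ge2$, record the integers $\lfloor x_i(lr/2)/r\rfloor$ for $0\le l\le2t_*/r$. The first is zero, and consecutive ones differ by at most one. There are therefore at most $3^{1/(12r)}<Q-1$ possible records. Two subsystems $i,i'$ share a record, so $|x_i-x_{i'}|\le3r$ throughout the experiment. The normalized polynomial $F=((x_i-x_{i'})/4)^\Delta$ then has modulus at most $(4\log Q)^{-\Delta}$ along the trajectory. Hence the data are inconclusive unless
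$$\log\frac1\kappa>\Delta\log(4\log Q)\ge\Delta\log L.\tag{17}$$
Averaging (16) and (17) gives the second condition in (14).

*Step 4: Too many topologies.* For each set $S\subset\{2,\dots,Q\}$ of size $\lfloor q/2\rfloor$, put $F_S=\sum_{i\in S}x_i$. Its numbers (15) lie in $[-q/2,q/2]$. The cube $[-q/2,q/2]^{2T}$ is covered by at most $(1+q/\kappa)^{2T}$ cubes of side $\kappa$. If the third condition fails, two different sets $S,S'$ fall in the same cube. The polynomial $F_S-F_{S'}$ involves at most $q$ variables and has supremum at least one on $X^1$. Its normalization is the required $F$. ∎

**Remark 4.** Let $q\le\sqrt Q$ and $\kappa=e^{-c_3d\Lambda}$. The last condition in (14) then gives $T\ge cq\log(Q)/(d\Lambda)$. So the second sample term in (9) is necessary up to a factor of order $d$. We have not closed this gap, which is a constant when the margin is fixed.

Table I specializes Theorems 1–3 to three regimes.

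**Table I.** Worst-case data requirements, for fixed $t_*$ and $\delta$, with $2\le q<Q$ and $\epsilon\le e^{-32}$. Sample counts refer to the noise level in the same row.

| Regime | Samples | Tolerable noise |
|---|---|---|
| $q$ and $\epsilon$ fixed, $Q\to\infty$ | $\Theta(\log Q/\log\log Q)$ | $(\log Q)^{-\Theta(1)}$ |
| $q$ and $Q$ fixed, $\epsilon\to0$ | $\Theta(\log^q(1/\epsilon))$ | $\epsilon^{\Theta(q+\log\log Q)}$ |
| $q=Q-1$ and $d\le\sqrt Q$ | $Q^{\Theta(d)}$ | $Q^{-\Theta(d^2)}$ |

## VI. Conclusion

For uniformly accessible analytic networks with a positive safety margin, one short and safe trajectory contains enough information to certify every subsystem, without a dictionary or a known topology. We determined the worst-case noise exponent up to a constant factor, jointly in the network size, in-degree, margin and duration. We also gave upper and lower sample bounds, with the gap described in Remark 4. The constants are large, and the experiment needs fast sampling and a wide input bandwidth. Efficient algorithms and bandwidth-limited experiments remain open.
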